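# A NEARLY LINEAR BLACK-BOX LOWER BOUND ON THE NUMBER OF NEWTON SYSTEMS FOR NONCONVEX BOUND CONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many linear systems must be solved to find an approximate stationary point of a quadratic function on the unit cube of $R^n$. The Hessian $A$, with $\|A\|\le1$, is accessible only through exact solutions of systems $(PA+Q)s=c$ and the products $As$, where $P,Q,c$ are arbitrary. This covers gradient evaluations, reduced Newton steps and interior-point steps. We prove that every deterministic or randomized method needs $\Omega(n/\log^4n)$ systems in the worst case to bring the projected gradient below $n^{-C}$, where $C$ is a large absolute constant. The hard Hessians have only $O(\log^2n)$ negative eigenvalues. The bound is optimal up to the logarithmic factor, whereas convex problems need only $O(\sqrt n\log n)$ systems at the same accuracy.

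*Key words and phrases.* Bound constrained optimization, active-set method, Newton system, oracle complexity, randomized lower bound.

## 1. Introduction

This paper deals with the bound constrained quadratic program

$$\min_{x\in K}\ f(x)=\tfrac12x^TAx+b^Tx,\qquad K=[0,1]^n,\tag{1.1}$$

where $A$ is symmetric and possibly indefinite, $\|A\|\le1$ and $\|b\|\le1$. Here $\|\cdot\|$ is the $l_2$ norm. We write $g(x)=\nabla f(x)$, and $(v)_i$ for a component of a vector $v$. The $i$-th component of the projected gradient $P_K(g(x))$ is $\min(0,(g(x))_i)$ if $(x)_i=0$, is $\max(0,(g(x))_i)$ if $(x)_i=1$, and is $(g(x))_i$ otherwise. A point $x\in K$ is *$\varepsilon$-stationary* if $\|P_K(g(x))\|_\infty\le\varepsilon$.

Active-set methods seek such points by estimating the free variables and applying curvature information to them. Facchinei et al. [9] use Newton steps, and Xie and Wright [17] use Newton-CG steps. Nishio et al. [14] use a memoryless Broyden matrix, so that no dense matrix is formed, and they do not assume convexity. Their method raises the question of how much could be gained if this cheap matrix were replaced by perfect curvature information, combined with the best possible active-set strategy. In particular, can one do substantially better than rebuilding the whole Hessian?

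We formalize the question as follows. A method knows $b$ and learns about $A$ only through *linear queries*. A query consists of $P,Q\in R^{n\times n}$ and $c\in R^n$. Its answer is the pair $(s,As)$, where

$$(PA+Q)s=c,\tag{1.2}$$

or the word "singular" if $PA+Q$ is singular. The queries and the output are arbitrary Borel functions of the earlier answers and of a random seed. Arithmetic is exact, and neither storage nor computation between queries is limited.

The choice $P=0$, $Q=I$ evaluates $f$ and $g$. Taking for $P$ the coordinate projection on a free set and $Q=I-P$ gives an exact reduced Newton step, with any prescribed movement of the active variables. The choice $P=I$ gives regularized Newton steps and interior-point steps in any metric.

Without bounds, one query finds the stationary point of a nonsingular quadratic. With bounds and $A\succeq0$, path-following [13] finds $x\in K$ with $f(x)-\min_K f\le\varepsilon^2/8$ in $O(\sqrt n\log(n/\varepsilon))$ queries. One projected gradient step from $x$ then gives an $\varepsilon$-stationary point. Vladu [16] lowered the exponent $1/2$ to $1/3$ for M-matrices and nonnegativity constraints. For general $A$, $n$ queries suffice because they determine $A$.

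The lower bounds closest to our question are of three kinds.

- Braverman et al. [6] and Dereziński et al. [8] treat randomized methods that use matrix-vector products. Their linear systems are solved by a single query (1.2). Adil et al. [1] allow proximal oracles, but for zero-respecting methods on convex functions.
- Black-box bounds for stationary points, from [7, 15] to the recent papers [20, 21], are proved for general smooth objectives and local derivative oracles. On a quadratic, an oracle that returns the Hessian reveals everything at once.
- Fearnley et al. [10] proved that computing a KKT point of a box constrained quadratic program is CLS-complete. See [19] for related hardness with two negative eigenvalues. These results concern running time and do not bound the number of linear systems.

We show that the trivial bound $n$ is essentially the right answer. For $4\le r\le\log n$, every method needs $\Omega(n^{1-3/r}/(r^3\log n))$ linear queries in the worst case to find an $n^{-C}$-stationary point, even if $A$ has only $O(r^2)$ negative eigenvalues (Theorem 3.6). Thus a bounded number of negative eigenvalues already destroys the $\sqrt n$ behavior of the convex case. We know of no earlier nearly linear bound at polynomial accuracy for randomized methods that solve linear systems.

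The proof stores tables on the diagonals of dense random matrices and shows that $m$ queries reveal only $O(m)$ diagonal entries of each matrix. The tables describe a long hidden path, and every approximate stationary point reveals its end. Several ingredients are known. Hidden paths appear in [7, 12, 15], and circuits are simulated by quadratic programs in [10]. Small polyhedral approximations of the square function go back to [4, 5, 18]. We also use additive secret sharing, bases of maximal volume [2] and the coarea argument behind the Kac–Rice formula [3]. Likelihoods that depend on few table entries are analogous to the nonnegative juntas of [11].

Section 2 builds the hard problems and locates their stationary points. Section 3 analyzes linear queries and proves the lower bound. Concluding remarks are in Section 4.

## 2. Proposed problems and their stationary points

We first define a function of few variables from a hidden path. We then express it through table lookups, and finally convert it into a problem of the form (1.1).

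Throughout, $M$ is a sufficiently large integer, $[M]=\{1,\dots,M\}$, and $r$ is an integer with $4\le r\le2\log M$. The symbol $\mathrm{poly}$ stands for a quantity bounded by an absolute power of $M$. We write $s_+=\max(s,0)$, denote a vector of ones by $\mathbf 1$, and set

$$k=\lfloor M/2\rfloor,\quad q=M^2,\quad d=3r+1,\quad N=2rd,\quad H=M^{15},\quad U=qH.$$

For a differentiable function $F$ on a compact convex set $\Omega$, let

$$\operatorname{gap}_\Omega F(\xi)=\max_{\xi'\in\Omega}\nabla F(\xi)^T(\xi-\xi').$$

An $\varepsilon$-stationary point of (1.1) satisfies $\operatorname{gap}_Kf(x)\le n\varepsilon$.

### 2.1. The hidden path

The path consists of vectors $a_{-1},\dots,a_{k+1}\in[M]^r$ with $a_{-1}=a_0=a_1=\mathbf 1$. Independently for each $i\in\{0,1\}$ and $j\in[r]$, the numbers $(a_t)_j$ with $t\ge2$ and $t\equiv i\pmod 2$ are drawn uniformly without replacement from $\{2,\dots,M\}$.

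There are $2r$ tables $T_{ij}:[M]\to\{0,\dots,q-1\}^d$. We call $(i,j,a)$ a *cell*, with content $T_{ij}(a)$. For $0\le t\le k$, *node* $t$ owns the $r$ cells $(i,j,(a_t)_j)$ with $i=t\bmod2$. Different nodes own different cells. The constraint of node $t$ is

$$\sum_{j=1}^rT_{ij}((a_t)_j)\equiv(t,a_{t-1},a_t,a_{t+1})\pmod q.\tag{2.1}$$

Given the path, we draw the tables uniformly subject to all these constraints. The contents of any set of cells that does not include all the cells of a node are then independent and uniform.

A pair $(i,a)$ with $a\in[M]^r$ is a *false node* if $a$ differs from $a_t$ for all nodes $t$ of parity $i$, and yet the third field of $\sum_jT_{ij}((a)_j)\bmod q$ equals $a$. A false node exists with probability at most $2M^rq^{-r}=2M^{-r}$.

We also define *padded tables* $\widehat T$. They are obtained by adding to each scalar entry of $T$ an independent uniform element of $\{0,q,\dots,(H-1)q\}$.

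Let $S(s)=2s_+^2-4(s-\frac12)_+^2+2(s-1)_+^2$. This nondecreasing $C^1$ function is $0$ for $s\le0$ and $1$ for $s\ge1$. We use variables

$$w=(y,z)\in W=[0,2k]\times[0,M+1]^{2r},\qquad z=(z^0,z^1),\quad z^i\in R^r.$$

Define a curve $\gamma=(\gamma^0,\gamma^1)$ on $[0,2k]$ as follows. For $y\in[2t-1,2t+2]$ and $i=t\bmod 2$, let

$$\gamma^i(y)=a_t,\qquad\gamma^{1-i}(y)=a_{t-1}+S(y-2t)(a_{t+1}-a_{t-1}).$$

These definitions agree on overlaps, and $\gamma=\mathbf 1$ on $[0,2]$. With $\beta(s)=(1-256s)_+^2$, put

$$F(y,z)=y-(2y+1)\beta(\|z-\gamma(y)\|^2)+(1-y)_+^2\|z-\gamma(y)\|^2.\tag{2.2}$$

**Proposition 2.1.** *If $\operatorname{gap}_WF(y,z)\le M^{-6}$, then rounding $z^{k\bmod2}$ to the nearest element of $[M]^r$ gives $a_k$.*

*Proof.* Let $\delta=M^{-6}$, $\rho=\|z-\gamma(y)\|$ and $\alpha=(1-256\rho^2)_+$. With $\lambda=1024(2y+1)\alpha+2(1-y)_+^2$, we have

$$\nabla_zF=\lambda(z-\gamma(y)),\qquad\partial_yF=1-2\alpha^2-2(1-y)_+\rho^2-\gamma'(y)^T\nabla_zF.$$

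Testing the gap at $(y,\gamma(y))$ gives $\lambda\rho^2\le\delta$. Hence $(1-y)_+\rho^2\le\rho\sqrt\delta$ and $\|\nabla_zF\|\le\sqrt{\lambda\delta}$. Since $\lambda=O(M)$ and $\rho,\|\gamma'\|=O(M\sqrt r)$, it follows that $\partial_yF=1-2\alpha^2+o(1)$.

Suppose that $\alpha<1/2$. Then $\partial_yF\ge1/4$, and testing at $(0,z)$ gives $y\le4\delta$. Thus $\lambda\ge1$ and $\rho^2\le\delta$, which contradicts $\alpha<1/2$.

Therefore $\alpha\ge1/2$. Again $\rho^2\le\delta$, so $\alpha=1-o(1)$ and $\partial_yF\le-1/2$. Testing at $(2k,z)$ gives $y\ge2k-2\delta$. For such $y$ we have $\gamma^{k\bmod2}(y)=a_k$. ∎

### 2.2. Table lookups

A *circuit* has an input $\xi$ in a box and a sequence of gates with values $o_j=\varphi_j(\ell_j)$. Here $\ell_j$ is an affine function of $\xi$ and of earlier gate values, and $\varphi_j:R\to R$ is $C^1$ and piecewise quadratic. An output is an affine function of $\xi$ and the gate values. The *size* is the total number of pieces of all gates, and the *width* is the number of distinct functions $\ell_j$.

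We require the depth to be bounded by an absolute constant. The size, the input dimension, the bounds of the box, all coefficients, and $|\varphi_j|,|\varphi_j'|,|\varphi_j''|$ must be bounded by $\mathrm{poly}$. Outputs and their gradients then have Lipschitz constants bounded by $\mathrm{poly}$. The functions $s^2$ and $s_+^2$ are admissible after modification outside the range in which they are used. Products are obtained from $4st=(s+t)^2-(s-t)^2$.

Let $\psi(s)=S(8s+2)-S(8s-1)$, which is $1$ for $|s|\le1/8$ and $0$ for $|s|\ge1/4$. We index the $N$ scalar tables by $\nu=(i,j,l)$ with $l\in[d]$, and write $\widehat T_\nu(a)=(\widehat T_{ij}(a))_l$ and $z_\nu=(z^i)_j$. The lookup map $\tau:W\to[0,U-1]^N$ is

$$\tau_\nu(w)=\sum_{a\in[M]}\widehat T_\nu(a)\,\psi(z_\nu-a)^2.$$

We now define a function $\Phi(w,v)$, independent of the path and the tables, on $\Omega=W\times[-1,U]^N$. Write $v=(v_{ij})$ with $v_{ij}\in R^d$.

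For a positive integer $D$, the map $s\mapsto s-D\sum_{l=1}^MS(s-lD+1)$ reduces the integers in $[0,MD)$ modulo $D$. Composing these maps for $D=qM^{15},qM^{14},\dots,q$ reduces the integers in $[0,rU)$ modulo $q$. For $i\in\{0,1\}$, apply this composition to each component of $\sum_jv_{ij}$, and call the four resulting fields $(\hat t,\hat a_-,\hat a,\hat a_+)$. Put

$$\chi(s)=S(s+1)-S(s-1),\qquad\kappa(s)=1-\sum_{a\in[M]}\psi(2(s-a)),$$

$$B_i=\chi(y-2\hat t)\,\beta\Big(\|z^i-\hat a\|^2+\|z^{1-i}-\hat a_--S(y-2\hat t)(\hat a_+-\hat a_-)\|^2+\sum_j\kappa((z^i)_j)\Big),$$

$$\Phi(w,v)=y-(2y+1)(B_0+B_1)+(1-y)_+^2\|z-\mathbf 1\|^2.$$

We claim that if there is no false node, then

$$\Phi(w,\tau(w))=F(w)\quad\text{on }W.\tag{2.3}$$

Since $\sum_{t=0}^k\chi(y-2t)=1$, it suffices to check that at $v=\tau(w)$,

$$B_i=\sum_{t\equiv i\ (\mathrm{mod}\ 2)}\chi(y-2t)\,\beta(\|z-\gamma(y)\|^2).$$

Note that $\chi(y-2t)\ne0$ implies $y\in[2t-1,2t+2]$, and hence $\gamma^i(y)=a_t$. If a component of $z^i$ has distance at least $1/8$ from $[M]$, then its value of $\kappa$ is $1$, and both sides vanish. Otherwise $\|z^i-a\|_\infty<1/8$ for some $a\in[M]^r$, and $v_{ij}=\widehat T_{ij}((a)_j)$. There are two cases.

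- If $a$ is not the vector of a node of parity $i$, then $\hat a$ is an integer vector different from $a$, and both sides vanish.
- If $a=a_t$ for such a node, then (2.1) gives $B_i=\chi(y-2t)\beta(\|z-\gamma(y)\|^2+\sum_j\kappa((z^i)_j))$. The last sum is zero whenever $\|z-\gamma(y)\|\le1/16$, and the other terms on the right vanish.

This proves (2.3).

Next we move the tables into quadratic forms. Fix a $C^1$ piecewise quadratic function $\omega$ with $\omega'=1$ on $[-\frac38,\frac38]$ and $\omega'=0$ outside $[-\frac12,\frac12]$. Let $U_1=8(U+1)$ and $\psi_\nu=\sum_a\psi(z_\nu-a)$. To each $\nu$ we attach three *blocks* $\mu=(\nu,1),(\nu,2),(\nu,3)$, with the following amplitudes $\alpha^\mu$ and diagonals $\theta^\mu$.

| $\mu$ | $U_1\alpha^\mu$ | $\theta^\mu_a$ |
|---|---|---|
| $(\nu,1)$ | $\psi_\nu^2$ | $\widehat T_\nu(a)^2$ |
| $(\nu,2)$ | $(v_\nu-1)\psi_\nu$ | $\widehat T_\nu(a)/2$ |
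| $(\nu,3)$ | $(v_\nu+1)\psi_\nu$ | $-\widehat T_\nu(a)/2$ |

Define $u^\mu\in R^M$ by

$$(u^\mu)_a=\omega(z_\nu+\alpha^\mu-a)-\omega(z_\nu-a).\tag{2.4}$$

On $\Omega$ we have $|\alpha^\mu|\le1/8$, and $\alpha^\mu=0$ unless $z_\nu$ is at distance less than $1/4$ from $[M]$. Hence $(u^\mu)_a=\alpha^\mu$ if $|z_\nu-a|<1/4$, and $(u^\mu)_a=0$ otherwise. In particular, $u^\mu$ has at most one nonzero component, and

$$\|v\|^2+U_1^2\sum_{\mu,a}\theta_a^\mu(u^\mu)_a^2=\|v-\tau(w)\|^2.\tag{2.5}$$

For a tuple $G=(G^\mu)$ of $3N$ symmetric $M\times M$ matrices, let

$$F_G(w,v)=\Phi(w,v)+\Lambda\|v\|^2+\Lambda U_1^2\sum_\mu(u^\mu)^TG^\mu u^\mu.\tag{2.6}$$

The off-diagonal entries of $G$ have no effect on $F_G$.

The functions $\Phi+\Lambda\|v\|^2$ and $u^\mu$ are outputs of one fixed circuit of size $O(r^2M)$. Its width is $O(r^2)$, because the $2M$ gates in (2.4) use only the two arguments $z_\nu+\alpha^\mu$ and $z_\nu$.

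**Proposition 2.2.** *There are $\Lambda\le\mathrm{poly}$ and $\sigma_0\in[1/\mathrm{poly},1]$ with the following property. Suppose that there is no false node and that $|G^\mu_{aa}-\theta^\mu_a|\le\sigma_0$ for all $\mu,a$. Then $\operatorname{gap}_\Omega F_G(w,v)\le1/(2\Lambda)$ implies $\operatorname{gap}_WF(w)\le M^{-6}$.*

*Proof.* Let $F_1=\Phi+\Lambda\|v-\tau(w)\|^2$. By (2.5), $\|\nabla F_G-\nabla F_1\|\le\mathrm{poly}\cdot\Lambda\sigma_0$. Given $\Lambda$, we can therefore choose $\sigma_0$ so that $\operatorname{gap}_\Omega F_1(w,v)\le1/\Lambda$.

Testing at $(w,\tau(w))$ gives
$$2\Lambda\|v-\tau\|^2\le1/\Lambda+\mathrm{poly}\cdot\|v-\tau\|,$$
so $\|v-\tau\|\le\mathrm{poly}/\Lambda$. For large $\Lambda$, every component of $v$ is then at distance at least $1/2$ from its bounds. Hence $\|\nabla_vF_1\|\le2/\Lambda$.

With $\tau'$ the Jacobian of $\tau$, we have
$$\nabla_wF_1+\tau'^T\nabla_vF_1=\nabla_w\Phi(w,v)+\tau'^T\nabla_v\Phi(w,v).$$
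By (2.3), the right side is within $\mathrm{poly}/\Lambda$ of $\nabla F(w)$. Thus $\operatorname{gap}_WF(w)\le\mathrm{poly}/\Lambda$, with a numerator independent of $\Lambda$. A suitable $\Lambda\le\mathrm{poly}$ completes the proof. ∎

### 2.3. Conversion to a quadratic program

The next lemma removes the circuit. It preserves polynomial accuracy, and the negative curvature it adds is controlled by the width.

**Lemma 2.3.** *Consider a circuit with input box $\Omega$ and gate values $o(\xi)$. Let $\Psi(\xi,o)$ be a quadratic function with coefficients bounded by $\mathrm{poly}$, let $F_\Psi(\xi)=\Psi(\xi,o(\xi))$, and let $\delta\ge1/\mathrm{poly}$. Then there are a box $\mathcal B$, a quadratic function $f_0$ and a number $\epsilon\ge1/\mathrm{poly}$, which depend on $\Psi$ only through its coefficient bound, such that:*

a. *$\mathcal B$ has $O(\dim\Omega+\mathrm{size}\cdot\log M)$ coordinates, including $\xi$ and $o$, and all $o_j$ have the same bounds. The bounds of $\mathcal B$ and the coefficients of $f_0$ are bounded by $\mathrm{poly}$.*

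b. *The number of negative eigenvalues of $\nabla^2f_0$ is at most the width.*

c. *At any point of $\mathcal B$, $\operatorname{gap}_{\mathcal B}(f_0+\Psi)\le\epsilon$ implies $\operatorname{gap}_\Omega F_\Psi(\xi)\le\delta$.*

*Proof.* Let $R_0$ bound all $|\varphi_j|,|\varphi_j'|,|\varphi_j''|$. Let $R_1$ bound all $|\ell_j|$ for $\xi\in\Omega$ and $\|o\|_\infty\le R_0$, and let $R_2=R_0R_1^2+2R_0$.

*Step 1: a quadratic function on a convex set.* Let $\mathcal C$ consist of the points $p=(\xi,o,e)$ with $\xi\in\Omega$, $|o_j|\le R_0$, $0\le e_j\le R_2$ and

$$R_0\ell_j^2\pm\varphi_j(\ell_j)\le e_j\pm o_j\quad\text{for both signs and all }j.\tag{2.7}$$

The left sides are convex, so $\mathcal C$ is convex. With $E_j=e_j-R_0\ell_j^2$, condition (2.7) says that $E_j\ge|o_j-\varphi_j(\ell_j)|$. Put $E=\sum_jE_j$ and $\Theta=\Psi+\Lambda_1E$.

For $p\in\mathcal C$ and $0<\lambda\le1$, define $p^\lambda$ gate by gate, keeping $\xi$ fixed. Let $\ell_j^\lambda$ be the argument computed from the new earlier gate values. Let $o_j^\lambda$ be the projection of
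$$\varphi_j(\ell_j^\lambda)+(1-\lambda)(o_j-\varphi_j(\ell_j))$$
on $[-R_0,R_0]$, and let $e_j^\lambda=\min\{R_2,\,R_0(\ell_j^\lambda)^2+(1-\lambda)E_j\}$. Then $p^\lambda\in\mathcal C$ and $E(p^\lambda)\le(1-\lambda)E(p)$.

Both $|o_j^\lambda-o_j|$ and $|e_j^\lambda-e_j|$ are at most $\mathrm{poly}\cdot|\ell_j^\lambda-\ell_j|+\lambda E(p)$. Induction on the bounded depth gives $\|p^\lambda-p\|\le\mathrm{poly}\cdot\lambda E(p)$. We can thus fix $\Lambda_1\le\mathrm{poly}$ so that
$$\Theta(p^\lambda)\le\Theta(p)-\lambda E(p).$$

Now let $\operatorname{gap}_{\mathcal C}\Theta(p)\le\eta\le1$. Since $\Theta$ is quadratic,

$$\Theta(p')\ge\Theta(p)-\eta-\mathrm{poly}\cdot\|p'-p\|^2\quad\text{for all }p'\in\mathcal C.\tag{2.8}$$

Taking $p'=p^\lambda$ gives $\lambda E(p)\le\eta+\mathrm{poly}\cdot\lambda^2E(p)^2$. As $E(p)\le\mathrm{poly}$, some $\lambda\ge1/\mathrm{poly}$ makes the last term at most $\lambda E(p)/2$. Hence $E(p)\le\mathrm{poly}\cdot\eta$.

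The point $p^1$ has the exact gate values $o(\xi)$ and satisfies $E(p^1)=0$. So $\Theta(p^1)=F_\Psi(\xi)$, and $\|p^1-p\|\le\mathrm{poly}\cdot\eta$. Apply (2.8) to the corresponding exact point over $\xi'\in\Omega$. Using the Lipschitz continuity of $\nabla F_\Psi$, we get
$$\nabla F_\Psi(\xi)^T(\xi-\xi')\le\mathrm{poly}\cdot(\eta+\|\xi'-\xi\|^2).$$
Replacing $\xi'$ by $\xi+\sqrt\eta(\xi'-\xi)$ yields

$$\operatorname{gap}_\Omega F_\Psi(\xi)\le\mathrm{poly}\cdot\sqrt\eta.\tag{2.9}$$

*Step 2: linear constraints.* Let $J=\lceil\log_4(1/\epsilon)\rceil$. For $t=(t_0,\dots,t_J)\in[0,1]^{J+1}$, consider the constraints and the affine function

$$t_i\le2t_{i-1},\quad t_i\le2-2t_{i-1}\quad(1\le i\le J),\qquad\mathrm{sq}(t)=t_0-\sum_{i=1}^J4^{-i}t_i-4^{-J}.\tag{2.10}$$

Let $V(s)=s-s^2$. If the constraints are violated by at most $\zeta$, then
$$t_i+V(t_i)\le4V(t_{i-1})+2\zeta.$$
Indeed, $s+V(s)$ is increasing and $2$-Lipschitz on $[0,1]$, and it equals $4V(t_{i-1})$ at $s=\min(2t_{i-1},2-2t_{i-1})$. Multiplying by $4^{-i}$ and summing gives $\mathrm{sq}(t)\ge t_0^2-\zeta-\epsilon$. If each $t_i$ equals this minimum, the same summation gives $\mathrm{sq}(t)\le t_0^2$.

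Each inequality in (2.7) has the form $\phi(\ell)\le\ell'$, where $\ell,\ell'$ are affine and $\phi$ is convex and piecewise quadratic. Let $-R_1=c_0<\dots<c_L=R_1$ delimit its pieces, and write
$$\phi(c_{l-1}+(c_l-c_{l-1})s)-\phi(c_{l-1})=\alpha_ls^2+\beta_ls\quad(0\le s\le1),$$
where $\alpha_l\ge0$. Since $\phi'$ is nondecreasing, all $s_l\in[0,1]$ satisfy

$$\phi\Big(c_0+\sum_l(c_l-c_{l-1})s_l\Big)\le\phi(c_0)+\sum_l(\alpha_ls_l^2+\beta_ls_l),$$

with equality when the intervals are filled from left to right. We therefore introduce vectors $t^1,\dots,t^L$ subject to (2.10), and replace $\phi(\ell)\le\ell'$ by

$$\ell=c_0+\sum_l(c_l-c_{l-1})t_0^l,\qquad\phi(c_0)+\sum_l(\alpha_l\,\mathrm{sq}(t^l)+\beta_lt_0^l)\le\ell'.$$

Slack variables with bounds $0$ and $\mathrm{poly}$ turn all inequalities into equations. Let $\mathcal B$ be the box of all variables. Every point of $\mathcal C$ extends to a solution of the equations in $\mathcal B$. Conversely, a point of $\mathcal B$ with residuals at most $\zeta$ violates (2.7) by at most $\mathrm{poly}\cdot(\zeta+\epsilon)$.

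*Step 3: the penalty.* Let $\Pi$ be $\epsilon^{-2}$ times the sum of the squared residuals, and let $f_0=\Lambda_1E+\Pi$. The only concave terms of $f_0$ are multiples of $-\ell_j^2$, which proves b.

Suppose that $\operatorname{gap}_{\mathcal B}(\Theta+\Pi)\le\epsilon$ at a point whose $(\xi,o,e)$ part is $p$. Test at an extension of $p'\in\mathcal C$. Since $\Pi$ is convex and vanishes there,
$$\nabla\Theta(p)^T(p-p')+\Pi\le\epsilon\quad\text{for all }p'\in\mathcal C.$$
In particular, $\Pi\le\mathrm{poly}$, so the residuals are at most $\mathrm{poly}\cdot\epsilon$. Raising each $e_j$ by at most $\mathrm{poly}\cdot\epsilon$ gives a point of $\mathcal C$ at which $\operatorname{gap}_{\mathcal C}\Theta\le\mathrm{poly}\cdot\epsilon$. These polynomial bounds do not depend on $\epsilon$. By (2.9), some $\epsilon\ge1/\mathrm{poly}$ gives c. Then $J=O(\log M)$, which gives a. ∎

The random problem is generated as follows.

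**Construction 1.** (Hard bound constrained quadratic program)

Step 0: Take $n\ge C_0r^2M\log M$, where $C_0$ is a large absolute constant. Set $\sigma=M^7U^2$.

Step 1: Draw the path, the tables and the padded tables.

Step 2: Draw the entries of the symmetric matrices $G^\mu$ independently. The entry $G^\mu_{aa}$ is uniform on $[\theta_a^\mu-\sigma_0,\theta_a^\mu+\sigma_0]$. For $a<a'$, the entry $G^\mu_{aa'}$ is $-M^3\sigma$ plus a noise variable with density $e^{-|s|/\sigma}/(2\sigma)$.

Step 3: Apply Lemma 2.3 to (2.6), with $\delta=1/(2\Lambda)$ and a coefficient bound valid whenever all noise variables lie in $[-M\sigma,M\sigma]$.

Step 4: Rescale the box to a unit cube and discard the constant term. Reach dimension $n$ by adding variables with objective terms $(x)_i^2/2$. Divide the objective by a fixed, sufficiently large power of $M$.

We call the outcome *regular* if there is no false node and all noise variables lie in $[-M\sigma,M\sigma]$. This has probability at least $1-1/M$.

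**Proposition 2.4.** *Construction 1 yields a quadratic function with a fixed linear term $b$ and the Hessian*

$$A(G)=A_0+\sum_\mu L_\mu^TG^\mu L_\mu,\tag{2.11}$$

*where $A_0$ and the $L_\mu$ are fixed. There are an absolute constant $C$ and a fixed Borel map $\mathrm{dec}:K\to[M]^r$ such that every regular outcome satisfies:*

a. *$\|A(G)\|\le1$ and $\|b\|\le1$;*

b. *$A(G)$ has at most $Cr^2$ negative eigenvalues;*

c. *every $n^{-C}$-stationary point $x$ has $\mathrm{dec}(x)=a_k$.*

*Proof.* The function $\Psi$ is an affine function plus the last term of (2.6). By (2.4), each $(u^\mu)_a$ is a difference of two variables with equal bounds. It therefore remains linear, without a constant term, after rescaling. This gives (2.11) and shows that $b$ is fixed. Statement a follows from Step 4.

For a regular outcome, $G^\mu+M^3\sigma\mathbf 1\mathbf 1^T$ is diagonally dominant with positive diagonal. So each of the $3N=O(r^2)$ blocks has at most one negative eigenvalue. Together with Lemma 2.3 b, this proves b.

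Finally, let $\mathrm{dec}$ undo the rescaling and round $z^{k\bmod2}$. Statement c follows from Lemma 2.3 c and Propositions 2.2 and 2.1. ∎

## 3. Linear queries and the lower bound

In this section we fix a deterministic method that makes $m\le M$ queries to the matrix (2.11). We first describe the distribution of its answers. We then show that their likelihood is almost determined by few cells, and deduce that the method cannot find $a_k$.

We give the method more information by returning $s$ together with all vectors $\hat s^\mu=G^\mu L_\mu s$. These determine $As$. The sequence of such answers is the *history* $h=h(G)$. Let $Z^\mu(h)$ be the span of the vectors $L_\mu s$ in the history. Let $\mathcal S(h)$ be the affine space of tuples $G$ that satisfy all recorded equations $G^\mu L_\mu s=\hat s^\mu$.

With matrix-vector products alone, conditioning on $h$ would simply restrict the density of $G$ to $\mathcal S(h)$. Solving linear systems introduces an additional polynomial weight.

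**Lemma 3.1.** *There are a measure $dh$ on histories and polynomials $p_h$ on $\mathcal S(h)$, of degree at most $3mNM$, such that every nonnegative Borel function $\phi$ satisfies*

$$\int\phi(G,h(G))\,dG=\int\!\!\int_{\mathcal S(h)}\phi(G,h)\,|p_h(G)|\,dG\,dh.$$

*Here $dG$ is Lebesgue measure on the indicated space.*

*Proof.* By induction on the number of queries, it suffices to decompose Lebesgue measure on one space $\mathcal S=\mathcal S(h)$ according to the next answer, with a polynomial weight of degree at most $3NM$. Let $V^\mu=Z^\mu(h)^\perp$. The directions of $\mathcal S$ are the tuples of symmetric matrices that vanish on $Z^\mu(h)$. Such matrices have range in $V^\mu$.

Let $(P,Q,c)$ be the next query. If $PA(G)+Q$ is singular on all of $\mathcal S$, the answer is constant and the weight is $1$. Otherwise, fix $G_*\in\mathcal S$ at which it is nonsingular. The solution $s(G)$ is a rational function, defined almost everywhere on $\mathcal S$.

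Call $\mu$ *idle* if $L_\mu s(G)\in Z^\mu(h)$ wherever $s(G)$ is defined, and *live* otherwise. Changing idle blocks within $\mathcal S$ does not change $A(G)s$. Hence, outside a null set, the answer depends only on the live blocks and imposes no new equation on the idle ones. By Fubini's theorem, we may fix the idle blocks at $G_*$ and absorb them in $A_0$. If no block is live, the weight is again $1$. From now on $\mu$ ranges over live blocks. The projection $x^\mu$ of $L_\mu s(G)$ on $V^\mu$ is nonzero almost everywhere.

The answer $(s,(\hat s^\mu))$ lies in the affine space $\mathcal A$ defined by

$$P\Big(A_0s+\sum_\mu L_\mu^T\hat s^\mu\Big)+Qs=c,\qquad\hat s^\mu-G_*^\mu L_\mu s\in V^\mu.$$

Define a linear map from the directions of $\mathcal A$ to $\prod_\mu V^\mu$ by

$$J_G(\delta s,(\delta\hat s^\mu))=(\delta\hat s^\mu-G^\mu L_\mu\delta s)_\mu.$$

It is bijective whenever $PA(G)+Q$ is nonsingular. Indeed, the preimage of $(v^\mu)$ is determined by
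$$(PA(G)+Q)\,\delta s=-P\sum_\mu L_\mu^Tv^\mu.$$
In fixed orthonormal bases, $\det J_G$ is a polynomial in $G$ of degree at most $3NM$.

Differentiating $\hat s^\mu=G^\mu L_\mu s$ shows that the derivative of the answer is

$$(\delta G^\mu)_\mu\longmapsto J_G^{-1}(\delta G^\mu x^\mu)_\mu.$$

Since $x^\mu\ne0$, the map $(\delta G^\mu)\mapsto(\delta G^\mu x^\mu)$ is onto $\prod_\mu V^\mu$. Its normal Jacobian is a positive number $j_0$ that depends only on the answer. The answer map therefore has normal Jacobian $j_0/|\det J_G|$.

Each nonempty fiber is, up to a null set, the subspace of $\mathcal S$ cut out by the new equations. The coarea formula now gives the required decomposition, with weight $|\det J_G|$ and with $1/j_0$ absorbed in $dh$. All choices can be made semialgebraically in the query and in $\mathcal S$, so they are measurable in $h$. ∎

The next lemma shows that the equations in $\mathcal S(h)$ leave most diagonal entries free.

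**Lemma 3.2.** *Let $Z\subset R^M$ be a subspace of dimension at most $m$. There is a set $X\subset[M]$ with $|X|\le2m$ such that, for each $a\notin X$, some symmetric matrix $\Delta_a$ vanishes on $Z$, has entries in $[-1,1]$, and has the $a$-th unit vector as its diagonal.*

*Proof.* Take a matrix whose columns span $Z$. Among its rows, choose a basis of the row space that spans maximal volume, and let $X_1$ be its index set. By Cramer's rule, every row is a combination of these rows with coefficients in $[-1,1]$. Choose $X_2$ in the same way for the rows outside $X_1$, and let $X=X_1\cup X_2$.

For $a\notin X$, we obtain vectors $u_1,u_2\in Z^\perp$ with entries in $[-1,1]$, where $(u_i)_a=1$ and $u_i$ is supported on $X_i\cup\{a\}$. Their supports meet only in $a$. Hence $\Delta_a=(u_1u_2^T+u_2u_1^T)/2$ has the required properties. ∎

The weight $|p_h|$ can still depend strongly on these free entries. The padding of the tables prevents it from detecting their residues modulo $q$.

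**Lemma 3.3.** *If $p$ is a real univariate polynomial of degree at most $M^3$ and $t,t'\in\{0,\dots,q-1\}$, then*

$$\sum_{l=0}^{H-1}|p(t+ql)|\le(1+M^{-5})\sum_{l=0}^{H-1}|p(t'+ql)|.$$

*Proof.* Let $D=M^3$, and take maxima and integrals over $[0,U]$. Expansion in Legendre polynomials gives $\max p^2\le(D+1)^2U^{-1}\int p^2$. Hence $\max|p|\le(D+1)^2U^{-1}\int|p|$. Either sum, multiplied by $q$, differs from $\int|p|$ by at most
$$q\int|p'|\le2qD\max|p|\le3M^{-6}\int|p|.$$
This proves the claim. ∎

Apply Lemma 3.2 to each $Z^\mu(h)$, breaking ties lexicographically, to obtain sets $X^\mu(h)$. Let $x$ be the output of the method. A cell $(i,j,a)$ is *exposed* by $h$ if $a\in X^\mu(h)$ for one of the $3d$ blocks of the table $T_{ij}$, or if $a=(\mathrm{dec}(x))_j$. Each table has at most $6dm+1$ exposed cells.

Let $\pi_{\widehat T}$ be the density of $G$ given the padded tables. For any tables $T$, whether or not they satisfy (2.1), Lemma 3.1 shows that the history has the probability density

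$$\mathcal L_T(h)=\mathbb E\int_{\mathcal S(h)}\pi_{\widehat T}(G)\,|p_h(G)|\,dG$$

with respect to $dh$. The expectation is over the padding.

**Proposition 3.4.** *Let $\eta=M^{-2}$. If $T$ and $T'$ agree on the cells exposed by $h$, then $\mathcal L_T(h)\le e^\eta\mathcal L_{T'}(h)$.*

*Proof.* Let $\widehat T^\circ$ be $\widehat T$ with the contents of all unexposed cells replaced by zero. Define $\Delta(\widehat T)$ by $\Delta^\mu=\sum_a\theta_a^\mu\Delta_a^\mu$, where the sum runs over the unexposed cells of the table to which $\mu$ belongs.

Translation by $\Delta(\widehat T)$ preserves $\mathcal S(h)$. It moves the diagonals $\theta^\mu$ of $\widehat T^\circ$ exactly to those of $\widehat T$. The absolute values of its entries sum to at most $3NM^3U^2\le\sigma M^{-3}$. By the form of the noise density,

$$e^{-M^{-3}}\pi_{\widehat T^\circ}(G)\le\pi_{\widehat T}(G+\Delta(\widehat T))\le e^{M^{-3}}\pi_{\widehat T^\circ}(G).$$

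Thus $\mathcal L_T(h)$ is within a factor $e^{M^{-3}}$ of

$$\mathbb E\int_{\mathcal S(h)}\pi_{\widehat T^\circ}(G)\,|p_h(G+\Delta(\widehat T))|\,dG.\tag{3.1}$$

An unexposed scalar entry of $\widehat T$ enters (3.1) only through $p_h(G+\Delta(\widehat T))$. This is a polynomial in that entry of degree at most $6mNM\le M^3$. Average over the padding of that entry first. By Lemma 3.3, changing the corresponding entry of $T$ changes (3.1) by a factor of at most $1+M^{-5}$. There are at most $NM$ such entries, and $2M^{-3}+NM^{-4}\le\eta$. ∎

Proposition 3.4 does not say that the method reads cells one after another, since the exposed set is defined only at the end of the run. We therefore compare distributions in which some of the constraints (2.1) are omitted.

**Proposition 3.5.** *If $1\le m\le M^{1-3/r}/(224r)$, then the output on Construction 1 satisfies $\mathrm{dec}(x)=a_k$ with probability at most $2/M$.*

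*Proof.* Each table has at most $6dm+1\le28rm\le M^{1-3/r}/8$ exposed cells. Call a node *complete* if all its cells are exposed, and let $C_t$ be the event that node $t$ is complete. The event $\mathrm{dec}(x)=a_k$ implies $C_k$. At most $M/4<k-1$ nodes are complete, because each uses a different exposed cell of $T_{01}$ or $T_{11}$. Hence

$$C_k\subset\bigcup_{s=1}^{k-1}(C_k\setminus C_s).\tag{3.2}$$

For $J\subset\{0,\dots,k\}$, let $\mathbb P_J$ denote the experiment in which the path is drawn as before, but (2.1) is imposed only for $t\in J$. Given the path, the distribution of the contents of a fixed set of cells depends only on which nodes of $J$ have all their cells in that set. We may thus apply Proposition 3.4 for each path and each history, and integrate. This gives

$$\mathbb P_J(\mathcal E)\le e^\eta\,\mathbb P_{J'}(\mathcal E)\tag{3.3}$$

for every event $\mathcal E$, determined by the path and the history, on which no node of the symmetric difference of $J$ and $J'$ is complete.

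Fix $1\le s<k$. Let $J_0=\{0,\dots,k\}$, $J_1=J_0\setminus\{s\}$ and $J_2=\{0,\dots,s-1\}$. Let $\mathcal E$ be the event that no node $t>s$ is complete.

Under $\mathbb P_{J_2}$, the history depends on the path only through $a_{-1},\dots,a_s$. Condition on these vectors and on the history. For $t>s$, the components of $a_t$ are then independent, and each is uniform on at least $M/2$ values. Therefore
$$\mathbb P_{J_2}(C_t)\le(M^{-3/r}/4)^r\le M^{-3},$$
and $\mathbb P_{J_2}(\mathcal E)\ge1-M^{-2}$. Using (3.3) twice, we obtain

$$\begin{aligned}\mathbb P_{J_0}(C_k\setminus C_s)&\le e^\eta\,\mathbb P_{J_1}(C_k\setminus C_s)\le e^\eta\big(1-\mathbb P_{J_1}(\mathcal E)\big)\\&\le e^\eta-\mathbb P_{J_2}(\mathcal E)\le3M^{-2}.\end{aligned}$$

Summing over $s$ in (3.2) proves the proposition. ∎

Propositions 2.4 and 3.5 together yield the main result.

**Theorem 3.6.** *There are absolute positive constants $c_0$, $C$ and $n_0$ with the following property. Let $n\ge n_0$, and let $r$ be an integer with $4\le r\le\log n$. Then there is a probability distribution on problems (1.1), with a fixed $b$ and with at most $Cr^2$ negative eigenvalues of $A$, such that every deterministic or randomized method making at most*

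$$c_0\,\frac{n^{1-3/r}}{r^3\log n}$$

*linear queries returns an $n^{-C}$-stationary point with probability at most $n^{-1/2}$.*

*Proof.* Let $M=\lfloor n/(C_0r^2\log n)\rfloor$. Then $M\ge n/(2C_0\log^3n)$ and $r\le2\log M$ for large $n$. Let $m=\lfloor M^{1-3/r}/(224r)\rfloor$. Since $M^{-3/r}\ge n^{-3/r}$, the number $m$ is at least the stated number of queries when $c_0$ is small.

Take Construction 1 conditioned on being regular. By Proposition 2.4, its outcomes are problems of the stated kind, and success implies $\mathrm{dec}(x)=a_k$. For each value of the random seed, Proposition 3.5 bounds the probability of success by
$$\frac{2/M}{1-1/M}\le n^{-1/2}.$$
Averaging over the seed completes the proof. ∎

Choosing $r=\lfloor\log n\rfloor$, or a constant $r\ge4$ with $r>3/\delta$, gives the following consequence.

**Corollary 3.7.** *Consider the worst-case number of linear queries needed to find an $n^{-C}$-stationary point of (1.1) with probability at least $1/2$.*

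a. *This number is $\Omega(n/\log^4n)$ and at most $n$. The lower bound holds for Hessians with $O(\log^2n)$ negative eigenvalues.*

b. *For each fixed $\delta\in(0,1)$ and all large $n$, it exceeds $n^{1-\delta}$ for Hessians with $O(\delta^{-2})$ negative eigenvalues.*

## 4. Conclusion

In the linear query model, we have determined the complexity of finding an $n^{-C}$-stationary point of a bound constrained quadratic program up to a factor of order $\log^4n$. In the worst case, no combination of exact Newton systems, active-set rules, barriers and randomization saves more than this factor over recovering the Hessian column by column.

The result has two limitations. First, the model charges a query for reading a column of $A$. It does not apply to methods that inspect many individual entries at no cost, and such methods could read our tables directly. Second, the exponent $C$ is large and has not been optimized. The proof does not settle the complexity at moderate tolerances, nor the smallest number of negative eigenvalues for which the $\sqrt n$ bound fails.
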